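\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{Extremality of the Marchenko--Pastur law under moment conditions on linear forms: consequences for eigenvalue ratios, shrinkage and weighted estimators of covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

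\begin{document}
\maketitle

\begin{abstract}
The spectrum of a large sample covariance matrix depends on the geometry of the data as well as on their covariance. We prove that this dependence obeys a sharp one-sided bound.

Let $p/n\to\gamma\in(0,\infty)$. We assume that the $n$ observations in $\mathbb{R}^p$ are independent and that the squares of their one-dimensional projections are uniformly integrable. We do not assume that quadratic forms concentrate. Among eigenvalues bounded away from zero, the ratio of the $k$th largest to the $j$th largest, $j\le k$, is then asymptotically at most the ratio of the corresponding Marchenko--Pastur quantiles. In other words, on a logarithmic scale the limiting scree plot is everywhere at least as steep as that of white Gaussian noise.

Equality for a single pair of distinct bulk quantiles forces the whole Marchenko--Pastur law, up to scale. This happens exactly when the average second moment matrix is asymptotically scalar and the observations have asymptotically constant length. Analogous results hold for a class of centered Gaussian data matrices with dependent rows. We draw consequences for principal components and shrinkage and, when $\gamma<1$, for the choice of weights in covariance estimation.
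\end{abstract}

\section{Introduction}

Many procedures of multivariate statistics are now run on datasets in which the number of variables $p$ is comparable to the number of observations $n$. Their performance is then governed in large part by the spectrum of
$$
S=\frac1n\sum_{i=1}^n X_iX_i'\;.
$$
For standard Gaussian $X_i$, this spectrum follows the law of Marchenko and Pastur \cite{MP}. For other covariances it is given by a fixed point equation \cite{Silverstein}.

El Karoui and K\"osters \cite{EKK} examined how far such formulas can be trusted for shrinkage estimators $S+A$. They found that two kinds of assumptions play different roles. Moment bounds on the linear forms $X_i'u$ are enough to make $u'(S+A)^{-1}u$ asymptotically deterministic. To identify its value with the Gaussian one, they use concentration of the quadratic forms $X_i'MX_i$. This second assumption is a statement about the geometry of the data. It fails for elliptical distributions and for mixtures of Gaussians with different covariances, and the limits can then change.

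This leaves a basic question open: if the geometry is unknown, what can still be said about the spectrum? The question arises in several places.
\begin{enumerate}
\item Principal components. A scree plot is commonly compared with that of white noise. One would like to know in which direction the comparison errs, and what a good fit on part of the plot implies.
\item Shrinkage. The degrees of freedom $\tr S(S+tA)^{-1}$ can be described by a white noise formula with a fitted noise level. It is not clear how a level fitted at one penalty $t$ behaves at another.
\item Weighting. It is suggested in \cite{EKK} that observations be rescaled to a common length, in the manner of Tyler \cite{Tyler}. The search for an optimal procedure is left open there.
\end{enumerate}

Our answer is an inequality that needs only the assumption on linear forms. Suppose that $p/n\to\gamma\in(0,\infty)$, that the $X_i$ are independent, and that the variables $(X_i'u)^2$, $\|u\|=1$, are uniformly integrable. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S$, and $q_1\ge q_2\ge\cdots$ the Marchenko--Pastur quantiles. We show that
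\begin{equation}\label{eq:intro}
\frac{\lambda_k}{\lambda_j}\le\frac{q_k}{q_j}+o_P(1)
\end{equation}
simultaneously for all $j\le k$ such that $\lambda_k$ is bounded away from zero. The right-hand side involves neither the covariance nor the geometry of the data. In the language of stochastic orders \cite{SS}, the Marchenko--Pastur law is the least element, for the star order, of the set of possible limits. We also determine when equality holds.

Much of the later work on dependent coordinates retains the concentration of quadratic forms and sharpens the conclusions; see \cite{Louart,FMPW,MM}, and \cite{BaiZhou,EK09} for earlier results of this type. Conditions for the Marchenko--Pastur law itself are given in \cite{Adamczak,Yaskov}, and characterizations of its radial versions in \cite{Xie}.

The closest predecessors of \eqref{eq:intro} concern individual functionals. For elliptical data, El Karoui \cite{EK10,EK13} showed that the Gaussian formulas for certain Markowitz risks are the most optimistic ones. Mourtada \cite{Mourtada} showed that the Gaussian design nearly minimizes $\E\tr S^{-1}$ among all isotropic designs, with no further moment assumption. For random subsets of frames, Haikin, Zamir and Gavish \cite{HZG} proved extremal inequalities for moments of low order. Inequality \eqref{eq:intro} differs from these in that it holds separately in every part of the spectrum. It implies the comparison of all convex spectral functionals, and of many that are not convex. We have not found it in the literature even for Gaussian observations with a general covariance.

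The statements are asymptotic and macroscopic. They do not concern gaps between neighboring eigenvalues, and the benchmark is always white noise.

Section 2 states the results and explains the idea. Section 3 contains the proofs, Section 4 the statistical consequences and Section 5 some concluding remarks. The Appendix treats correlated Gaussian observations.

\section{Strategy and exposition of the main results}

Let $B$ be a real $n\times p$ random matrix and $S=B'B$. Throughout, $p/n\to\gamma\in(0,\infty)$ and one of the following assumptions holds.
\begin{itemize}
\item[(I)] The rows of $B$ are $X_i'/\sqrt n$, where $X_1,\dots,X_n$ are independent, and
$$
\tau(L):=\sup_{n,\,i}\ \sup_{\|u\|=1}\E\big[(X_i'u)^2\,1_{|X_i'u|>L}\big]\longrightarrow0\quad\text{as }L\to\infty\;.
$$
\item[(G)] The entries of $B$ are jointly Gaussian with mean zero. The operator norms of $\E B'B$ and $\E BB'$ are bounded, and the operator norm of the $np\times np$ covariance matrix of the entries tends to zero.
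\end{itemize}
Under (I) the observations need not be centered or identically distributed. We put $\Sigma=\E S$, and
$$
\Theta=\diag\big(\|X_i\|^2/n\big)\ \text{ under (I)}\;,\qquad \Theta=\E BB'\ \text{ under (G)}\;.
$$

A \emph{limit law} is a weak limit $\mu$, along a subsequence, of the mean spectral distributions $\E\,p^{-1}\sum_j\delta_{\lambda_j}$. Its tail and upper quantile functions are
$$
F(T)=\mu((T,\infty))\;,\qquad Q(s)=\inf\{T\ge0:F(T)\le s\}\;.
$$
The Marchenko--Pastur law $\mu_\gamma$ has density
$$
\rho_\gamma(T)=\frac{\sqrt{\Delta(T)}}{2\pi\gamma T}\;,\qquad \Delta(T)=(\lambda_+-T)(T-\lambda_-)\;,\qquad\lambda_\pm=(1\pm\sqrt\gamma)^2\;,
$$
on $[\lambda_-,\lambda_+]$. This part has mass $s_\gamma=\min(1,1/\gamma)$, and the remaining mass is at zero. We write $F_\gamma$ for the tail function and $q:[0,s_\gamma]\to[\lambda_-,\lambda_+]$ for its inverse, and we set $q=0$ on $(s_\gamma,1)$.

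\subsection{Eigenvalue ratios are extremal for white noise}

\begin{theorem}\label{thm:main}
Suppose that $p/n\to\gamma\in(0,\infty)$ and that (I) or (G) holds.
\begin{enumerate}[(a)]
\item Every limit law has a density $\rho$ on $(0,\infty)$, with $T\rho(T)\le1/(\pi\sqrt\gamma)$ almost everywhere, and
$$
s\longmapsto \frac{Q(s)}{q(s)}\quad\text{is nonincreasing on }(0,s_\gamma)\;.
$$
\item Let $q_j=q\big(s_\gamma(j-1)/(n\wedge p)\big)$. For every $\eps>0$, with probability tending to one,
$$
\frac{\lambda_k}{\lambda_j}\le\frac{q_k}{q_j}+\eps\qquad\text{for all }1\le j\le k\le n\wedge p\text{ such that }\lambda_k\ge\eps\;.
$$
\end{enumerate}
\end{theorem}

Standard Gaussian data attain all of these bounds at once.

\subsection{One equality determines the whole spectrum}

We write $\|\cdot\|_1$ for the trace norm.

\begin{theorem}\label{thm:rigid}
Under the assumptions of Theorem \ref{thm:main}, let $\mu$ be the limit law along a subsequence and let $\sigma>0$. The following are equivalent.
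\begin{enumerate}[(i)]
\item $Q(s)=\sigma^2q(s)$ at two distinct points $s$ of $(0,s_\gamma)$.
\item $\mu$ is the dilation of $\mu_\gamma$ by $\sigma^2$.
\item Along the subsequence, $\|\Sigma-\sigma^2I\|_1=o(n)$ and $\E\|\Theta-\gamma\sigma^2I\|_1=o(n)$.
\end{enumerate}
\end{theorem}

Thus, unless $\mu$ is a dilation of $\mu_\gamma$, the function $Q/q$ is strictly decreasing wherever it is positive. Under (I), the second condition in (iii) says that $\|X_i\|^2/p$ is close to $\sigma^2$ on average over $i$.

\subsection{Heuristics}\label{sec:heur}

This subsection is informal and is not used in the proofs. The mean resolvent $G=\E(S-z)^{-1}$ approximately solves a system
$$
G^{-1}=-z+\E\,\cS^*(H)\;,\qquad H^{-1}=I+\cS(G)\;,
$$
where $\cS$ is a positive linear map that encodes the geometry. We do not try to solve it. Instead we diagonalize $G$ and $H$ by real congruences, which brings their diagonal entries to the forms $x_j+\ii$ and $y_k-\ii$. The map $\cS$ then supplies nonnegative weights $P_{jk}$ on the pairs $(x_j,y_k)$.

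Suppose that $z=T$ is real and that $\cS$ is not random. The system gives
$$
\sum_kP_{jk}=\frac1{1+x_j^2}\;,\quad \sum_jP_{jk}=\frac1{1+y_k^2}\;,\quad
\sum_kP_{jk}(y_k-x_j)\ge0\;,\quad\sum_jP_{jk}(y_k-x_j)\ge0\;.
$$
Both $T\rho(T)$ and $F(T)$ turn out to be linear in the weights, with explicit coefficients. Maximizing $T\rho(T)$ for a given value of $F(T)$ is therefore a linear program over measures on the plane, in which the geometry no longer appears. White noise corresponds to a measure with a single atom. We prove its optimality by exhibiting a dual solution. The resulting differential inequality for $F$ integrates to Theorem \ref{thm:main}, and uniqueness of the optimal measure leads to Theorem \ref{thm:rigid}.

\section{Results and proofs}

\paragraph{Notations.} The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A prime denotes transposition without conjugation. For a complex symmetric matrix, $\re$ and $\im$ are taken entrywise and coincide with the Hermitian real and imaginary parts. We fix $K$ with $\|\Sigma\|\le K$ for all $n$. We write
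$$
\theta(x)=\arg(x+\ii)\in(0,\pi)\;,\quad\text{so that}\quad\theta(x)+\theta(-x)=\pi\;,\quad\frac{d\theta}{dx}=-\frac1{1+x^2}\;.
$$

\subsection{Scope of the assumptions}\label{sec:scope}

Assumption (I) holds if $\E|X_i'u|^k$ is bounded over unit vectors $u$ for some $k>2$. This is the quantity $b_L(k;X_i)$ of \cite{EKK}. It covers the log-normal vectors treated there, and arbitrary mixtures of centered Gaussians with uniformly bounded covariances. It is preserved when $X_i$ is multiplied by a uniformly bounded function of $X_i$, or by an independent radial factor with a fixed square-integrable law. Assumption (G) allows variance profiles and correlation between observations.

Uniform integrability cannot be replaced by a bound on second moments. Let $X_i$ be uniform on the $2p$ vectors $\pm\sqrt p\,e_j$. It is isotropic and has constant length. Yet $S$ is diagonal, and its limit law is that of $\gamma$ times a Poisson variable, which has atoms in $(0,\infty)$. After division by $\sqrt p$ these vectors satisfy (I), so the restriction $\lambda_k\ge\eps$ cannot be dropped either.

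\subsection{On an equation for the mean resolvent}

Let $b_i'$ be the $i$th row of $B$. For a symmetric $p\times p$ matrix $M$, define
$$
\cS(M)=\diag(b_i'Mb_i)\ \text{ under (I)}\;,\qquad\cS(M)=\E\,BMB'\ \text{ under (G)}\;.
$$
This map is random under (I). Let $\cS^*$ be its adjoint for the trace pairing. Both maps preserve positive semidefiniteness, and $\cS(I)=\Theta$, $\E\,\cS^*(I)=\Sigma$. Under (I) the variables $\|b_i\|^2$ are uniformly integrable, because they are bounded multiples of averages of the variables $(X_i'e_j)^2$.

For $z=Te^{\ii\eta}$ with $T>0$ and $0<\eta\le\pi$, set
$$
R=(S-z)^{-1}\;,\qquad G=\E R\;,\qquad H=(I+\cS(G))^{-1}\;.
$$
In this subsection, constants $C$ and error terms are uniform on compact sets of such $z$.

For $\lambda\ge0$ the argument of $1/(\lambda-z)$ lies in $[0,\pi-\eta]$. Put $\omega=e^{-\ii(\pi-\eta)/2}$. Jensen's inequality, applied to the mean spectral measure of $S$ in each direction, gives
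\begin{equation}\label{eq:apriori}
\re(\omega G)\succeq\frac{\sin(\eta/2)}{K+T}\,I\;,\qquad \im G\succeq\frac{\im z}{(K+T)^2}\,I\;.
\end{equation}
It follows that $\re\big(\omega(I+\cS(G))\big)\succeq\sin(\eta/2)I$. Hence $H$ is well defined, and the norms of $R$, $G^{-1}$ and $H$ are at most $C$.

\begin{lemma}\label{lem:dyson}
Under (I) or (G), we have $\var(p^{-1}\tr R)\to0$ and
\begin{equation}\label{eq:dyson}
G^{-1}=-zI+\E\,\cS^*(H)+\cE\;,\qquad\|\cE\|_1=o(n)\;.
\end{equation}
\end{lemma}

The proof under (I) combines the Efron--Stein argument of \cite{EKK} with the usual leave-one-out expansion \cite{Silverstein}. The form $b_i'Gb_i$ is kept as it is, instead of being replaced by its mean. An equation of this shape appears for row sampling in \cite{NLLM}. The proof under (G) is in the Appendix.

\begin{proof}[Proof under (I)]
$\bullet$ \textbf{Concentration.} Let $R_i=(S-b_ib_i'-z)^{-1}$ and
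$$
\hat h_i=(1+b_i'R_ib_i)^{-1}\;,\qquad h_i=(1+b_i'Gb_i)^{-1}\;.
$$
Both numbers are bounded by $1/\sin(\eta/2)$, and $R-R_i=-\hat h_iR_ib_ib_i'R_i$. For a real unit vector $u$, this gives $|u'(R-R_i)u|\le C\min(1,|b_i'R_iu|^2)$. The vector $R_iu$ is bounded and independent of $b_i$, so for every $L$,
$$
\E|u'(R-R_i)u|^2\le C\sup_{\|w\|=1}\E\min\big(1,(b_i'w)^4\big)\le C\Big(\frac{L^4}{n^2}+\frac{\tau(L)}n\Big)\;.
$$
The left-hand side is therefore $o(1/n)$, and the Efron--Stein inequality gives $\var(u'Ru)=o(1)$. So there is $\delta_n\to0$ such that $\E|u'(R_i-G)u|\le\delta_n$ for all $i$ and $u$. By independence,
\begin{equation}\label{eq:cavity}
\E\big[\,|b_i'(R_i-G)b_i|\ \big|\ b_i\big]\le\delta_n\|b_i\|^2\;.
\end{equation}
Since $R-R_i$ has rank at most one, $\|R-R_i\|_1\le C$. The Efron--Stein inequality thus also gives $\var(\tr R)\le Cn$.

$\bullet$ \textbf{The equation.} We have $I+zR=SR=\sum_i\hat h_ib_ib_i'R_i$. By \eqref{eq:cavity} and uniform integrability,
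$$
\sum_i\E\big\|(\hat h_i-h_i)b_ib_i'R_i\big\|_1\le C\sum_i\E\big[\|b_i\|^2\min(1,\delta_n\|b_i\|^2)\big]=o(n)\;.
$$
Next, $\E[h_ib_ib_i'R_i]=\E[h_ib_ib_i']\,\E R_i$, where $\|\E[h_ib_ib_i']\|\le C/n$ and $\|\E R_i-G\|_1\le C$. Since $\cS^*(H)=\sum_ih_ib_ib_i'$, we obtain $\|I+zG-\E[\cS^*(H)]G\|_1=o(n)$. It remains to multiply by $G^{-1}$.
\end{proof}

The mean spectral distributions have first moments at most $K$, so they are tight. By the variance bound, along any subsequence on which they converge, the empirical spectral distributions converge in probability to the same limit.

\subsection{On the angles of the resolvent}\label{sec:angles}

Replacing $\cS(M)$ by $\cS(M)+n^{-2}(\tr M)I$ changes $H$ and $\E\,\cS^*(H)$ by $O(1/n)$ in operator norm, so it preserves \eqref{eq:dyson}. We make this replacement in the present subsection. It ensures that $\im H\prec0$ when $\im z>0$.

Fix $z=Te^{\ii\eta}$ with $0<\eta<\pi$. Two real quadratic forms, one of which is definite, can be diagonalized simultaneously. Hence there are real bases $(v_j)$ of $\mathbb{R}^p$ and $(\tilde v_k)$ of $\mathbb{R}^n$, and real numbers $x_j$, $y_k$, such that
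$$
G=\sum_{j=1}^p(x_j+\ii)v_jv_j'\;,\qquad H=\sum_{k=1}^n(y_k-\ii)\tilde v_k\tilde v_k'\;.
$$
This is a form of the balanced polar decomposition used by Alt, Erd\H{o}s and Kr\"uger \cite{AEK} for the Dyson equation. The $x_j$ and $v_j$ are deterministic. By \eqref{eq:apriori}, $|x_j|$ and $\|\sum_jv_jv_j'\|$ are bounded uniformly in $n$. Define
$$
P_{jk}=\tilde v_k'\,\cS(v_jv_j')\,\tilde v_k\ge0\;,\qquad m_j=\|v_j\|^2\im z\;,\qquad d_j=m_j(x_j+\cot\eta)\;,
$$
and the two spectral quantities
$$
M_n=\E\sum_j\frac{\lambda_j}{\lambda_j-z}=p+z\tr G\;,\qquad\Psi_n=\E\sum_j\log(1-\lambda_j/z)\;.
$$

\begin{lemma}\label{lem:angles}
We have $d_j\ge0$ and $\sum_jd_j=\im M_n$. For every $k$,
\begin{equation}\label{eq:kside}
\sum_jP_{jk}=\frac1{1+y_k^2}\;,\qquad\sum_jP_{jk}(y_k-x_j)\ge0\;.
\end{equation}
Up to errors whose absolute values sum over $j$ to $o(n)$,
\begin{equation}\label{eq:jside}
m_j+\E\sum_kP_{jk}=\frac1{1+x_j^2}\;,\qquad\E\sum_kP_{jk}(y_k-x_j)=d_j\;.
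\end{equation}
Finally,
\begin{align}
M_n&=\E\sum_{j,k}P_{jk}(x_j+\ii)(y_k-\ii)+o(n)\;,\label{eq:M}\\
\im\Psi_n&=\sum_j\theta(-x_j)+\E\sum_k\theta(y_k)-\im M_n-p\eta+o(n)\;.\label{eq:Psi}
\end{align}
\end{lemma}

\begin{proof}
The matrix $\im(zG)=\im z\sum_j(x_j+\cot\eta)v_jv_j'$ is positive semidefinite, because $\im\frac z{\lambda-z}\ge0$ for $\lambda\ge0$. As $(v_j)$ is a basis, each coefficient is nonnegative. Taking the trace gives $\sum_jd_j=\im M_n$.

We have $v_j'G^{-1}v_j=1/(x_j+\ii)$ and $\tilde v_k'H^{-1}\tilde v_k=1/(y_k-\ii)$. The definition of $H$ and \eqref{eq:dyson} therefore give
$$
\frac1{y_k-\ii}=\|\tilde v_k\|^2+\sum_jP_{jk}(x_j+\ii)\;,\qquad
\frac1{x_j+\ii}=-z\|v_j\|^2+\E\sum_kP_{jk}(y_k-\ii)+v_j'\cE v_j\;.
$$
Here $\sum_j|v_j'\cE v_j|\le C\|\cE\|_1=o(n)$. The imaginary parts are the first relations in \eqref{eq:kside} and \eqref{eq:jside}. Substituting these into the real parts gives the second relations; the sum in \eqref{eq:kside} equals $\|\tilde v_k\|^2$. Also $M_n=\tr G(G^{-1}+z)=\E\tr\cS(G)H+o(n)$, which is \eqref{eq:M}.

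For \eqref{eq:Psi} we use a potential of the kind familiar from deterministic equivalents for the mutual information \cite{HLN}. Let
$$
\widetilde\Psi=-\log\det(-zG)+\E\log\det(I+\cS(G))-M_n\;,
$$
with the branches that are real on the negative axis. Differentiation in $z$, which can be done under the expectation since $\E\tr\cS(I)<\infty$, gives
$$
\partial_z\widetilde\Psi=-M_n/z-\tr(\cE\,\partial_zG)\;,\qquad\partial_z\Psi_n=-M_n/z\;.
$$
Both functions are real at $-T$. Integrating along the arc from $-T$ to $z$, we get $\im\Psi_n=\im\widetilde\Psi+o(n)$.

Now $\det G$ is a positive multiple of $\prod_j(x_j+\ii)$, and $\det H$ is a positive multiple of $\prod_k(y_k-\ii)$. The sums $\sum_j\theta(x_j)$ and $\sum_k\theta(y_k)$ are continuous along the arc. They tend to zero at $-T$, where $G$ and $H$ are real and positive definite. Hence
$$
\im\log\det(-zG)=\sum_j\big(\theta(x_j)+\eta-\pi\big)\;,\qquad\im\log\det(I+\cS(G))=\sum_k\theta(y_k)\;,
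$$
and \eqref{eq:Psi} follows.
\end{proof}

\subsection{An inequality in two real variables}

We now construct the dual solution announced in Subsection \ref{sec:heur}. In this subsection primes denote derivatives. Given real numbers $x_*<y_*$, put
$$
\beta=\frac{1+x_*y_*}2\;,\qquad a_1=\beta\,\theta(-x_*)+\frac{y_*}2\;,\qquad a_2=\beta\,\theta(y_*)-\frac{x_*}2\;,
$$
and
\begin{align*}
r(x)&=(1+x^2)\big(\beta\theta(-x)-a_1\big)\;,\qquad f(x)=r(x)-(1-\beta)x\;,\\
g(y)&=(1+y^2)\big(a_2-\beta\theta(y)\big)-(1-\beta)y\;.
\end{align*}

\begin{lemma}\label{lem:dual}
We have $f(x_*)=g(y_*)$. There are Lipschitz functions $\ell_1,\ell_2\ge0$ and constants $c_0,C_0>0$, depending only on $x_*$ and $y_*$, such that for all real $x$ and $y$,
\begin{equation}\label{eq:dual}
g(y)-f(x)-\big(\ell_1(x)+\ell_2(y)\big)(y-x)\ge c_0\big[(x-x_*)^2+(y-y_*)^2\big]\;,
\end{equation}
and for all $L\ge C_0$ and $x\ge-L$,
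\begin{equation}\label{eq:left}
r(x)\le\big(\ell_1(x)+C_0/L\big)(x+L)\;.
\end{equation}
\end{lemma}

\begin{proof}
$\bullet$ \textbf{The shapes of $f$ and $g$.} Differentiation gives
\begin{align*}
f'(x)&=2x\big(\beta\theta(-x)-a_1\big)+2\beta-1\;,& f''(x)&=2\big(\beta\theta(-x)-a_1\big)+\frac{2\beta x}{1+x^2}\;,\\
g'(x)&=2x\big(a_2-\beta\theta(x)\big)+2\beta-1\;,& g''(x)&=2\big(a_2-\beta\theta(x)\big)+\frac{2\beta x}{1+x^2}\;,
\end{align*}
and $f'''=g'''=4\beta/(1+x^2)^2$. With $\kappa=-(x_*+y_*)/2$, substitution yields
$$
f(x_*)=g(y_*)=\kappa\;,\quad f'(x_*)=g'(y_*)=0\;,\quad f''(x_*)=-\frac{y_*-x_*}{1+x_*^2}\;,\quad g''(y_*)=\frac{y_*-x_*}{1+y_*^2}\;.
$$
Moreover $g(x)-f(x)=a_0(1+x^2)$, where $a_0=a_1+a_2-\pi\beta$. Write
$$
(x_*+\ii)(y_*-\ii)=2\beta+\ii(y_*-x_*)=\varrho e^{\ii t}\;,\qquad t=\theta(x_*)-\theta(y_*)\in(0,\pi)\;.
$$
Then $a_0=(y_*-x_*)/2-\beta t=\varrho(\sin t-t\cos t)/2>0$. So $f<g$ everywhere.

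We claim that $a_1,a_2>0$ and that, for some $c>0$,
\begin{equation}\label{eq:shape}
\begin{aligned}
&f''\le-c\ \text{ on }(-\infty,x_*]\;,&& f<\kappa\ \text{ on }(x_*,y_*]\;,\\
&g''\ge c\ \text{ on }[y_*,\infty)\;,&& g>\kappa\ \text{ on }[x_*,y_*)\;.
\end{aligned}
\end{equation}
Note that $f''(-\infty)=-2a_1$ and $g''(+\infty)=2a_2$.

Suppose first that $\beta\ge0$. Then $f''$ and $g''$ are nondecreasing, which gives the two bounds on second derivatives and $a_1,a_2>0$. Since $f'$ is convex, to the right of $x_*$ it is first negative and then possibly positive. Together with $f(y_*)<g(y_*)=\kappa$, this gives $f<\kappa$ on $(x_*,y_*]$. Likewise, on $[x_*,y_*]$ the function $g$ possibly increases and then strictly decreases, and $g(x_*)>f(x_*)=\kappa$.

Suppose now that $\beta<0$. Then $x_*<0<y_*$. Since $\theta(u)\le1/u$ for $u>0$, we get $a_1\ge1/(2|x_*|)$ and $a_2\ge1/(2y_*)$. The functions $f''$ and $g''$ are decreasing, so $f''\le-2a_1$ and $g''\ge2a_2$ on the whole line. This again gives \eqref{eq:shape}.

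$\bullet$ \textbf{The multipliers.} Set
$$
\phi_1=(g-\kappa)1_{(y_*,\infty)}\;,\quad\phi_2=(f-\kappa)1_{(-\infty,x_*)}\;,\quad\phi=\kappa+\phi_1+\phi_2\;,\quad\ell_1=\phi_1'\;,\quad\ell_2=\phi_2'\;.
$$
Both $\phi_1$ and $\phi_2$ are nondecreasing with Lipschitz derivative. The first is convex and the second is concave. The left-hand side of \eqref{eq:dual} is the sum of the four left-hand sides below, and after decreasing $c$ we have
\begin{align*}
\phi(x)-f(x)&\ge c\,(x-x_*)_+^2\;,\\
g(y)-\phi(y)&\ge c\,(y_*-y)_+^2\;,\\
\phi_1(y)-\phi_1(x)-\phi_1'(x)(y-x)&\ge c\,(y\vee y_*-x\vee y_*)^2\;,\\
\phi_2(y)-\phi_2(x)-\phi_2'(y)(y-x)&\ge c\,(y\wedge x_*-x\wedge x_*)^2\;.
\end{align*}
Indeed, $\phi-f$ vanishes to the left of $x_*$ and is positive to the right of it. It has a nondegenerate quadratic zero at $x_*$ from the right, and equals $a_0(1+x^2)$ for $x\ge y_*$. This proves the first bound, and the second is symmetric. The last two follow from Taylor's formula and \eqref{eq:shape}. Since
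$$
(y-y_*)_+\le|y\vee y_*-x\vee y_*|+(x-x_*)_+\;,\qquad(x_*-x)_+\le|y\wedge x_*-x\wedge x_*|+(y_*-y)_+\;,
$$
we obtain \eqref{eq:dual}.

$\bullet$ \textbf{Proof of \eqref{eq:left}.} As $x\to-\infty$, $r(x)/x^2\to-a_1<0$. As $x\to+\infty$, $r(x)/x^2\to a_2-a_0$, while $\ell_1(x)/x\to2a_2$. So there is $x_1>0$ such that $r(x)\le0$ for $x\le-x_1$ and $r(x)\le x\ell_1(x)$ for $x\ge x_1$. For $|x|\le x_1$ and $L\ge2x_1$, the right-hand side of \eqref{eq:left} is at least $C_0/2$. It suffices to take $C_0$ large.
\end{proof}

\subsection{Checking the heuristics: proof of Theorem \ref{thm:main}}

Fix $T_*\in(\lambda_-,\lambda_+)$ and write $\Delta=\Delta(T_*)$. We apply Lemma \ref{lem:dual} with
$$
x_*=\frac{1-\gamma-T_*}{\sqrt\Delta}\;,\qquad y_*=\frac{1-\gamma+T_*}{\sqrt\Delta}\;.
$$
Then $1+x_*^2=4\gamma T_*/\Delta$ and $1+y_*^2=4T_*/\Delta$. Furthermore,
\begin{equation}\label{eq:MPangles}
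\pi T_*\rho_\gamma(T_*)=\frac{y_*-x_*}{1+x_*^2}\;,\qquad
\pi F_\gamma(T_*)=\theta(-x_*)+\frac{\theta(y_*)}\gamma-\pi T_*\rho_\gamma(T_*)\;.
\end{equation}
To check the second identity, note that both sides vanish at $\lambda_+$. Their derivatives in $T_*$ agree, because those of $\theta(-x_*)$ and $\theta(y_*)$ are $-y_*/(2T_*)$ and $x_*/(2T_*)$. Dividing the identity $f(x_*)=g(y_*)$ by $1+x_*^2$ and using \eqref{eq:MPangles}, we find
\begin{equation}\label{eq:tangent}
a_1+a_2/\gamma=\pi\big[T_*\rho_\gamma(T_*)+\beta F_\gamma(T_*)\big]\;.
\end{equation}

Let $\mu$ be the limit law along a subsequence. For $z=Te^{\ii\eta}$ define
$$
F_\eta(T)=\frac1\pi\int\arg(1-x/z)\,d\mu(x)\;,\qquad D_\eta(T)=\frac1\pi\im\int\frac x{x-z}\,d\mu(x)=-T\partial_TF_\eta(T)\;.
$$
The integrands are bounded and continuous, so these are the limits of $\im\Psi_n/(\pi p)$ and $\im M_n/(\pi p)$. We also put
$$
\cD_n=\E\sum_{j,k}P_{jk}\big[(x_j-x_*)^2+(y_k-y_*)^2\big]\;.
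$$

\begin{proposition}\label{prop:key}
Under the assumptions of Theorem \ref{thm:main}, if $T>0$ and $\cot\eta\ge C_0$, then along the subsequence
\begin{equation}\label{eq:key}
(1-C_0\tan\eta)D_\eta(T)+\beta F_\eta(T)+\frac{c_0}\pi\limsup_n\frac{\cD_n}p\ \le\ T_*\rho_\gamma(T_*)+\beta F_\gamma(T_*)-\frac{\beta\eta}\pi\;.
\end{equation}
\end{proposition}

\begin{proof}
Let $J=\im M_n+\beta\im\Psi_n+\beta p\eta-a_1p-a_2n$. By \eqref{eq:Psi},
$$
J=\sum_j\big(\beta\theta(-x_j)-a_1\big)+\E\sum_k\big(\beta\theta(y_k)-a_2\big)+(1-\beta)\im M_n+o(n)\;.
$$
We rewrite the three terms using the first relation in \eqref{eq:jside}, the first relation in \eqref{eq:kside}, and the imaginary part of \eqref{eq:M}. This gives
$$
J=\E\sum_{j,k}P_{jk}\big(f(x_j)-g(y_k)\big)+\sum_jm_jr(x_j)+o(n)\;.
$$
The errors in \eqref{eq:jside} are only multiplied by functions of the bounded numbers $x_j$. All expectations are finite, since $\sum_{j,k}P_{jk}(1+y_k^2)=n$.

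By \eqref{eq:dual} and the second relations in \eqref{eq:kside} and \eqref{eq:jside},
$$
\E\sum_{j,k}P_{jk}\big(f(x_j)-g(y_k)\big)\le-c_0\cD_n-\sum_j\ell_1(x_j)d_j+o(n)\;.
$$
Since $d_j\ge0$, we can apply \eqref{eq:left} with $L=\cot\eta$, and we get
$$
\sum_jm_jr(x_j)\le\sum_j\ell_1(x_j)d_j+C_0\tan\eta\,\im M_n\;.
$$
Hence $J+c_0\cD_n\le C_0\tan\eta\,\im M_n+o(n)$. We divide by $\pi p$ and use \eqref{eq:tangent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Take first $T_*=1+\gamma$. Then $\beta=0$ and $T_*\rho_\gamma(T_*)=1/(\pi\sqrt\gamma)$. By \eqref{eq:key}, $F_\eta$ is Lipschitz in $\log T$ with constant $(1+O(\eta))/(\pi\sqrt\gamma)$. As $\eta\to0$, $F_\eta(T)\to F(T)+\mu(\{T\})/2$. So $\mu$ has no atom in $(0,\infty)$ and $F$ is Lipschitz in $\log T$. This proves the statement on the density.

For general $T_*$, we integrate \eqref{eq:key} in $\log T$ over an interval, let $\eta\to0$, and differentiate. For almost every $T$,
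\begin{equation}\label{eq:diff}
T\rho(T)+\beta F(T)\le T_*\rho_\gamma(T_*)+\beta F_\gamma(T_*)\;.
\end{equation}
Since both sides are continuous in $T_*$, one null set serves for all $T_*$. When $0<F(T)<s_\gamma$ we may therefore choose $T_*=q(F(T))$. The terms in $\beta$ cancel, and we are left with
$$
\frac{d\log q(F(T))}{d\log T}=\frac{T\rho(T)}{T_*\rho_\gamma(T_*)}\le1\;.
$$
Let $0<s<t<s_\gamma$. If $Q(t)=0$ there is nothing to prove. Otherwise $F(Q(t))=t$ and $F(Q(s))=s$, and integration over $[Q(t),Q(s)]$ gives $q(s)/q(t)\le Q(s)/Q(t)$.

(b) Suppose that the probability of failure stays bounded away from zero along a subsequence. We realize all matrices on one probability space and pass to a further subsequence on which the spectral distributions converge almost surely to a limit law. With positive probability, failure occurs infinitely often. We fix such an outcome, with violating indices $j\le k$, and may assume that $j/p\to s$ and $k/p\to t$.

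If $s<t$, choose continuity points $s_1,t_1$ of $Q$ with $s<s_1<t_1<t$. Then $Q(t_1)\ge\eps$ and
$$
\limsup\lambda_k/\lambda_j\le Q(t_1)/Q(s_1)\le q(t_1)/q(s_1)\;.
$$
Letting $s_1\downarrow s$ and $t_1\uparrow t$ gives a contradiction. If $s=t$ and $q(t)>0$, then $q_k/q_j\to1$, which is again a contradiction. Finally, if $q(t)=0$, then (a) gives $Q(t_1)\to0$ as $t_1\uparrow t$. This is incompatible with $\lambda_k\ge\eps$.
\end{proof}

\paragraph{Centering, spikes and heavy tails.} Part (b) also holds for any $B$ such that, for each $\delta>0$, there is $B^\delta$ satisfying (I) or (G) with $\mathbf{P}(\operatorname{rank}(B-B^\delta)\le\delta p)\to1$. Indeed, on this event the two spectral distribution functions differ by at most $\delta$. By a diagonal argument, every subsequence has a further subsequence on which the spectral distribution of $B'B$ converges in probability to a weak limit of limit laws. Monotonicity of $Q/q$ passes to weak limits, and the proof of (b) uses nothing else. This covers centering by the sample mean, $o(n)$ arbitrary observations, and i.i.d.\ radial factors with any fixed law.

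\subsection{On the case of equality}

We shall repeatedly use the following consequence of Theorem \ref{thm:main}. For every $c>0$,
\begin{equation}\label{eq:cross}
Q-cq\ \text{ changes sign at most once on $(0,1)$, and then from $+$ to $-$}\;.
\end{equation}
Here $Q=0$ on $(s_\gamma,1)$, because $S$ has rank at most $n$. We also need the first two moments of $\mu$. Under (I), $\tr S^2$ need not be integrable, so we read them from \eqref{eq:dyson}.

\begin{lemma}\label{lem:moments}
Assume (I) or (G). Suppose that along a subsequence the mean spectral distributions of $S$, $\Sigma$ and $\Theta$ converge to $\mu$, $\nu_1$ and $\nu_2$. Then
$$
\int x\,d\mu=\int x\,d\nu_1=\frac1\gamma\int x\,d\nu_2\;,\qquad
\int x^2d\mu=\int x^2d\nu_1+\frac1\gamma\int x^2d\nu_2\ \in[0,\infty]\;.
$$
\end{lemma}

\begin{proof}
Let $m=\int x\,d\nu_1$. Since $\tr\Sigma=\E\tr\Theta$, uniform integrability gives $\int x\,d\nu_2=\gamma m$.

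Take $z=-1/\eps$ and $\widetilde\Sigma=\E\,\cS^*(H)$. From $\eps(1+\eps K)^{-1}I\preceq G\preceq\eps I$ we get
$$
(I+\eps\Theta)^{-1}\preceq H\preceq\big(I+\eps(1+\eps K)^{-1}\Theta\big)^{-1}\;.
$$
Thus $0\preceq\widetilde\Sigma\preceq\Sigma$. Since $\tr(\Sigma-\widetilde\Sigma)=\E\tr\Theta(I-H)$, every limit point of $p^{-1}\tr(\Sigma-\widetilde\Sigma)$ lies between
$$
\frac\eps\gamma\int\frac{x^2\,d\nu_2}{1+\eps K+\eps x}\qquad\text{and}\qquad\frac\eps\gamma\int\frac{x^2\,d\nu_2}{1+\eps x}\;.
$$
Both bounds tend to zero with $\eps$, by dominated convergence. By \eqref{eq:dyson},
$$
\E\tr(I+\eps S)^{-1}=\tr(I+\eps\widetilde\Sigma)^{-1}+o(n)=p-\eps\tr\widetilde\Sigma+\eps^2\tr\widetilde\Sigma^2(I+\eps\widetilde\Sigma)^{-1}+o(n)\;.
$$
It follows that $\int(1+\eps x)^{-1}d\mu=1-\eps m+\eps^2k_\eps$, where $\eps k_\eps\to0$ and $k_\eps\to\int x^2d\nu_1+\gamma^{-1}\int x^2d\nu_2$ as $\eps\to0$. The first property shows that $\int x\,d\mu=m$. Then $k_\eps=\int x^2(1+\eps x)^{-1}d\mu$, and monotone convergence completes the proof.
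\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Clearly (ii) implies (i).

$\bullet$ \textbf{(i) implies (ii).} Let $s<t$ be the two points, and let $\mu_0$ be the dilation of $\mu_\gamma$ by $\sigma^2$. By Theorem \ref{thm:main}, $Q=\sigma^2q$ on $[s,t]$. So $\mu$ and $\mu_0$ have the same tail function on the interval $W=(\sigma^2q(t),\sigma^2q(s))$.

Fix $T\in W$ and take $T_*=T/\sigma^2$. The density of $\mu$ is continuous near $T$. Hence, as $\eta\to0$, $D_\eta(T)\to T_*\rho_\gamma(T_*)$ and $F_\eta(T)\to F_\gamma(T_*)$. Proposition \ref{prop:key} then shows that
$$
\lim_{\eta\to0}\limsup_n\ \cD_n/p=0\;.
$$
Let $\Pi=\E\sum_{j,k}P_{jk}\le n$. For a polynomial $h$ of degree two, the Cauchy--Schwarz inequality gives
$$
\Big|\E\sum_{j,k}P_{jk}h(x_j,y_k)-\Pi\,h(x_*,y_*)\Big|\le C\big(\sqrt{n\cD_n}+\cD_n\big)\;,
$$
with $C$ independent of $\eta$. For $h=1+y^2$ the sum equals $n$. For $h=(x+\ii)(y-\ii)$ it equals $M_n+o(n)$. Eliminating $\Pi$, we obtain
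$$
\lim_{\eta\to0}\int\frac x{x-Te^{\ii\eta}}\,d\mu(x)=\frac{x_*+\ii}{\gamma(y_*+\ii)}\;.
$$
The same formula holds for $\mu_0$, which is itself a limit law. The function $z\mapsto\int x(x-z)^{-1}d(\mu-\mu_0)(x)$ is analytic across $W$, since the two measures agree there. We have just shown that it vanishes on $W$. It is therefore identically zero, and $\mu=\mu_0$.

$\bullet$ \textbf{(ii) is equivalent to (iii).} Pass to any further subsequence as in Lemma \ref{lem:moments}, and let $m$ be the mean of $\mu$. The lemma gives
$$
\int x^2d\mu=(1+\gamma)m^2+\var(\nu_1)+\gamma^{-1}\var(\nu_2)\;.
$$
The first two moments of $\mu_0$ are $\sigma^2$ and $(1+\gamma)\sigma^4$. So (ii) forces $\nu_1=\delta_{\sigma^2}$ and $\nu_2=\delta_{\gamma\sigma^2}$, and (iii) follows by uniform integrability.

Conversely, (iii) implies that $\mu$ and $\mu_0$ have the same first two moments. Since $q$ is nonincreasing and $\int_0^1(Q-\sigma^2q)=0$, property \eqref{eq:cross} gives $\int_0^1q(Q-\sigma^2q)\ge0$. Hence
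$$
0=\int_0^1(Q^2-\sigma^4q^2)\ge\int_0^1(Q-\sigma^2q)^2\;,
$$
which proves (ii).
\end{proof}

\section{Relevance to statistical problems}

\subsection{Principal components and convex risks}

\begin{corollary}
Assume (I) or (G), and let $\mu$ be a limit law with mean $\sigma^2>0$. For every $s\in(0,1)$ and every continuous convex function $\varphi$ on $[0,\infty)$,
$$
\frac{\int_0^sQ}{\int_0^1Q}\ge\int_0^sq\;,\qquad\int\varphi\,d\mu\ge\int\varphi(\sigma^2x)\,d\mu_\gamma(x)\;.
$$
\end{corollary}

\begin{proof}
The first inequality follows from \eqref{eq:cross} and $\int_0^1(Q-\sigma^2q)=0$. It says that $Q$ majorizes $\sigma^2q$, which is equivalent to the second.
\end{proof}

So any fixed fraction of leading sample components explains, in the limit, at least as large a share of the variance as it does for white Gaussian noise. Theorem \ref{thm:rigid} adds a diagnostic. If the limiting scree plot is proportional to the white noise plot on any interval of ranks, with a positive factor, then the second moment matrix and the geometry are both as in (iii).

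\subsection{Shrinkage}

Let $A\succ0$ be a deterministic target. Suppose that $BA^{-1/2}$ satisfies (I) or (G), and let $\mu\ne\delta_0$ be one of its limit laws. The normalized degrees of freedom $p^{-1}\tr S(S+tA)^{-1}$ converge along the subsequence to $d(t)=\int x(x+t)^{-1}d\mu$. Let $d_\gamma$ be the same function for $\mu_\gamma$; it decreases from $s_\gamma$ to $0$. The noise level that fits the white noise formula at penalty $t$ is the unique $\sigma^2(t)$ with $d(t)=d_\gamma(t/\sigma^2(t))$.

\begin{corollary}
In this setting, either $\mu$ is a dilation of $\mu_\gamma$ and $\sigma^2(t)$ is constant, or $\sigma^2(t)$ is strictly increasing on $(0,\infty)$.
\end{corollary}

\begin{proof}
Fix $t<t_1$, and put $c=\sigma^2(t)$ and $\Lambda(x)=F(x)-F_\gamma(x/c)$. By \eqref{eq:cross}, there is $x_0$ with $\Lambda\le0$ on $(0,x_0)$ and $\Lambda\ge0$ on $(x_0,\infty)$. For every $u>0$,
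$$
d(u)-d_\gamma(u/c)=u\int_0^\infty\frac{\Lambda(x)}{(x+u)^2}\,dx\;,
$$
and this vanishes at $u=t$. The function $k(x)=(x+t)^2/(x+t_1)^2$ is strictly increasing. So the integral at $u=t_1$ equals $\int\Lambda(x)(x+t)^{-2}(k(x)-k(x_0))\,dx$, which is positive unless $\Lambda=0$.
\end{proof}

A white noise model calibrated at one penalty therefore predicts too few degrees of freedom at every larger penalty and too many at every smaller one, unless it is exact at all of them.

\subsection{On the choice of weights}

Let $\gamma<1$. Suppose that $X_i=\Gamma^{1/2}Z_i$, where $\Gamma\succ0$ is arbitrary and the $Z_i$ satisfy (I). Consider the weighted estimators
$$
S_w=\frac1n\sum_{i=1}^nw_iX_iX_i'\;,\qquad w_i=w_i(X_i)\in[0,L]\;,
$$
where $L$ is fixed. The weight functions are deterministic, but they may depend on $n$, on $\Gamma$ and on the distribution of the data. The vectors $\sqrt{w_i}Z_i$ satisfy (I), and the eigenvalues of their sample matrix are those of $\Gamma^{-1}S_w$.

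\begin{corollary}\label{cor:weights}
In this setting, let $\varphi:[0,\infty)\to[0,\infty]$ be continuous, finite on $(0,\infty)$, nonincreasing on $[0,1]$ and nondecreasing on $[1,\infty)$. Then
\begin{equation}\label{eq:risk}
\liminf_n\ \frac1p\,\E\tr\varphi(\Gamma^{-1}S_w)\ \ge\ \min_{1/\lambda_+\le c\le1/\lambda_-}\int\varphi(cx)\,d\mu_\gamma(x)\;.
\end{equation}
Suppose that $\varphi$ is strictly monotone on each side of $1$, and that the risk tends to this bound along a subsequence with a limit law. Then along that subsequence, for some $c>0$,
\begin{equation}\label{eq:tyler}
\frac1n\sum_i\E\Big|w_i\frac{X_i'\Gamma^{-1}X_i}p-c\Big|\to0\;,\qquad
\frac1p\Big\|\frac1n\sum_i\E[w_iZ_iZ_i']-cI\Big\|_1\to0\;.
\end{equation}
\end{corollary}

\begin{proof}
Let $\mu$ be a limit law for the vectors $\sqrt{w_i}Z_i$, and put $s_0=F(1)$ and $c=1/q(s_0)$. We have $Q>1$ to the left of $s_0$ and $Q\le1$ to the right. Monotonicity of $Q/q$ then gives
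$$
Q(s)\ge cq(s)\ge1\ \text{ for }s<s_0\;,\qquad Q(s)\le cq(s)\le1\ \text{ for }s>s_0\;.
$$
So $\varphi(Q)\ge\varphi(cq)$ almost everywhere, and \eqref{eq:risk} follows by lower semicontinuity under weak convergence. In the strictly monotone case, equality forces $Q=cq$. Theorem \ref{thm:rigid} then gives \eqref{eq:tyler}.
\end{proof}

The admissible losses include Stein's loss, the loss $(\log x)^2$, and bounded losses. The relations \eqref{eq:tyler} are an asymptotic form of the population equations of Tyler \cite{Tyler}. Conversely, for bounded $\varphi$, Theorem \ref{thm:rigid} shows that weights satisfying \eqref{eq:tyler} with a minimizing $c$ attain the bound.

Consider in particular elliptical data $Z_i=R_iU_i$, where $U_i$ is uniform on the sphere of radius $\sqrt p$ and $R_i$ is bounded away from $0$ and $\infty$. The weights $c/R_i^2$ satisfy \eqref{eq:tyler}. Within the present class of estimators and bounded losses, this establishes the optimality of the rescaling suggested in \cite{EKK}.

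\subsection{Classification and portfolio optimization}

Keep the setting of the previous subsection, with $\Gamma$ the covariance of the data. For a known vector $\delta$ of mean differences or of expected returns, the plug-in direction is $a=S_w^{-1}\delta$. Its squared signal-to-noise ratio, relative to the best possible one, is
$$
\mathrm{eff}=\frac{(a'\delta)^2}{(a'\Gamma a)(\delta'\Gamma^{-1}\delta)}\;.
$$

\begin{corollary}
Suppose in addition that $\Gamma^{-1/2}\delta$ is uniform on the unit sphere and independent of the data, and that the eigenvalues of $\Gamma^{-1}S_w$ exceed a positive constant with probability tending to one. Then $\mathrm{eff}\le1-\gamma+o_P(1)$.
\end{corollary}

\begin{proof}
Along a subsequence with a limit law, concentration on the sphere shows that $\mathrm{eff}$ converges in probability to $(\int_0^1Q^{-1})^2/\int_0^1Q^{-2}$. Choose $c$ so that $h=1/(cq)$ has the same integral as $1/Q$. The function $h$ is increasing, so \eqref{eq:cross} gives $\int h(1/Q-h)\ge0$. Therefore $\int Q^{-2}\ge\int h^2$. Finally, $\int x^{-1}d\mu_\gamma=(1-\gamma)^{-1}$ and $\int x^{-2}d\mu_\gamma=(1-\gamma)^{-3}$.
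\end{proof}

The value $1-\gamma$ is the Gaussian one. For elliptical data, see \cite{EK13}.

\section{Conclusion}

Once quadratic forms are allowed to fluctuate, the covariance no longer determines the limiting spectrum. Under uniform integrability of squared linear forms, the Marchenko--Pastur law nevertheless remains a sharp bound for every ratio of quantiles. Anisotropy and non-Gaussian geometry cannot offset each other in any part of the spectrum so as to produce a flatter scree plot.

Several questions remain. We have not characterized the set of all limit laws, and we give no rate in \eqref{eq:intro}. Corollary \ref{cor:weights} does not cover weights that depend on the whole sample. It would also be useful to know whether the generalized eigenvalues of two independent sample covariance matrices satisfy a corresponding inequality.

\appendix
\section{The equation for correlated Gaussian observations}

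We prove Lemma \ref{lem:dyson} under (G). The equation is the matrix Dyson equation, and results of this type are well known; see \cite{AEK,BBvH}. The weak form needed here has a short proof.

Write
$$
Y=\begin{pmatrix}0&B'\\B&0\end{pmatrix}=\sum_\alpha g_\alpha Y_\alpha\;,
$$
where the $g_\alpha$ are independent standard Gaussians and the $Y_\alpha$ are orthogonal for the Frobenius product. By (G), $v=\max_\alpha\|Y_\alpha\|_F\to0$ and $\sum_\alpha\|Y_\alpha\|_F^2=O(n)$. Let
$$
\cR=\big(Y-\diag(zI_p,I_n)\big)^{-1}=\begin{pmatrix}R&RB'\\BR&z(BB'-z)^{-1}\end{pmatrix}\;,\qquad\cT(M)=\sum_\alpha Y_\alpha MY_\alpha\;.
$$
The singular value decomposition of $B$ shows that $\|\cR\|\le C$. For a deterministic matrix $M$, the Gaussian Poincar\'e inequality gives
$$
\var(\tr M\cR)\le\E\sum_\alpha|\tr(\cR M\cR Y_\alpha)|^2\le Cv^2\|M\|_F^2\;.
$$
In particular $\var(p^{-1}\tr R)\to0$. Applying the same bound to each entry of $\cT(\cR)$, we get
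$$
\E\|\cT(\cR-\E\cR)\|_F^2\le Cv^2\sum_{a,b,c,d}(\E Y_{ab}Y_{cd})^2=Cv^2\sum_\alpha\|Y_\alpha\|_F^4=o(n)\;.
$$
Gaussian integration by parts gives $\E[Y\cR]=-\E[\cT(\cR)\cR]$. By the last display, this equals $-\cT(\E\cR)\E\cR$ up to $o(n)$ in trace norm.

The symmetry $B\to-B$ shows that $\E\cR=\diag(G,-\bar H)$ for a symmetric matrix $\bar H$. The two diagonal blocks of the identity $\E[(Y-\diag(zI,I))\cR]=I$ thus read
$$
\big\|(\cS^*(\bar H)-z)G-I\big\|_1=o(n)\;,\qquad\big\|(I+\cS(G))\bar H-I\big\|_1=o(n)\;.
$$
The second gives $\|\bar H-H\|_1=o(n)$. For complex symmetric $M$ we have $\|\cS^*(M)\|_1\le2\|\Theta\|\,\|M\|_1$, so $\bar H$ can be replaced by $H$ in the first. Multiplication by $G^{-1}$ yields \eqref{eq:dyson}. \qed

\end{document}
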